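# A Short Analysis and a Repair of the Differentially Private Combinatorial Cloud Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud provider that auctions bundles of virtual machines (VMs) wants prices that earn well and reveal little about any bid. Ni et al. proposed the mechanism DPCA for this purpose, with guarantees of privacy, approximate truthfulness and revenue. We show that their revenue theorem is false as stated once there are two VM types, and so is their privacy theorem. We then prove a corrected revenue theorem for DPCA from Jensen's inequality and one summation. It implies the stated bound on every instance where the original argument is valid. Finally, we recover the full bound on all instances by modifying the mechanism. One modification is approximately truthful in bids, and a second also resists inflated requests.

## 1 Introduction

Cloud users typically need several kinds of VMs at once, which makes combinatorial auctions a natural way to sell them. Because clearing prices are computed from confidential bids, Ni et al. [1] draw the prices with the exponential mechanism. In the notation of Section 3, Theorems 2–4 of [1] assert that their mechanism DPCA is $\epsilon$-differentially private, is $\epsilon\Delta$-truthful, and satisfies

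$$
E[REV]\ \ge\ \alpha\,OPT-\frac{6\Delta}{\epsilon}\ln\Big(e+\frac{\epsilon N\,OPT}{2\Delta}\Big),
\qquad \alpha=\frac{K_{min}-q+1}{K_{max}}. \tag{1}
$$

We regard (1) as the main theorem. Its proof in [1] introduces two level sets, derives a tail bound, solves an implicit inequality for a threshold, and converts the result into an expectation. None of these steps is needed.

That proof also takes for granted that every VM type nearly sells out. Without this assumption (1) is false, so **the theorem cannot be proved at full strength for DPCA itself**. Our contributions are the following.

- For the unchanged DPCA, we give a short proof that $E[REV]\ge\alpha\beta\,OPT-\frac{2\Delta}{\epsilon}\ln N$. The factor $\beta$ is explicit, and it equals 1 under the assumption above.
- We give a variant, DPCA-O, that is $\epsilon$-differentially private, is $\epsilon\Delta/4$-truthful in bids, and earns at least $OPT-\frac{2\Delta}{\epsilon}\ln N$ in expectation. Together with a second variant, DPCA-C, it yields all three guarantees of [1] with their original constants, even when users may inflate their requests.
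- We give counterexamples to the revenue and privacy theorems of [1]. We also show that, if requests can be inflated, the three guarantees cannot all hold under the payment rule of DPCA.

Section 2 credits earlier work and Section 3 fixes the model. Section 4 analyzes DPCA, and Section 5 presents the variants. Section 6 contains the negative results, and Section 7 concludes.

## 2 Related Work

McSherry and Talwar [2] introduced the exponential mechanism, applied it to pricing, and observed that privacy implies approximate truthfulness. Ni et al. [1] followed their tail-bound analysis of revenue. Huang and Kannan [3] studied the mechanism through the free energy of a Gibbs measure. Bassily et al. [4, Lemma 7.1] bounded its expected score using Shannon entropy, which is the shortest earlier argument we know. Lemma 1(a) below is their bound, with the argument compressed into one use of Jensen's inequality. We claim no novelty for Lemma 1.

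Our second variant also uses known ideas. Blum et al. [5] studied pricing under increasing marginal costs, and Huang and Kim [6] treated limited supply as such a cost. Hsu et al. [7] obtained approximate truthfulness from dual prices that no single user can move far. Our bound on this movement follows the usual stability argument for regularized optimization [8]. Discarding the fractional coordinates of a basic solution is standard for multidimensional knapsack [9]. We know of no earlier correction of [1].

## 3 Technical Preliminaries

### 3.1 Cloud Auction Model

The provider has $K_i\in[K_{min},K_{max}]$ instances of each type $i=1,\dots,m$. User $j$ requests a bundle $k_j\in\{0,\dots,q\}^m$, where $1\le q\le K_{min}$. Unit prices, and the per-instance bids and values of requested types, lie in a finite set $\Pi$ with least element $v_{min}\ge0$ and greatest element $v>0$. (Our $q$ and $v$ are $q_{max}$ and $v_{max}$ in [1].) Put

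$$
\Delta=mqv,\qquad N=|\Pi|^m,\qquad \eta=\frac{\epsilon}{2\Delta},\qquad z_+=\max(z,0).
$$

Let $b_j$ and $V_j$ be the total bid and total value of user $j$. Both are at most $v\sum_i k_j^i\le\Delta$. A user gains $V_j$ from any bundle containing his true request and nothing from other bundles. His utility is this gain minus his payment. Losers pay nothing, and $REV$ is the sum of all payments.

At a price vector $\rho\in\Pi^m$, user $j$ is a *candidate* if $b_j\ge\rho\cdot k_j$. A set of users is *feasible* if their requests together fit within the capacities. Define

$$
F(\rho)=\max\Big\{\sum_{j\in W}\rho\cdot k_j:\ W\text{ is a feasible set of candidates at }\rho\Big\},
\qquad OPT=\max_\rho F(\rho).
$$

### 3.2 Attack Model

As in the proof of [1, Theorem 2], the attacker observes the selected vector $\rho$. All privacy statements below concern this output. They do not cover the list of winners or individual payments.

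### 3.3 Mechanism Design Concepts

**Definition 1.** A mechanism is *$\epsilon$-differentially private* if changing one user's request and bids changes the probability of each $\rho$ by a factor of at most $e^\epsilon$.

**Definition 2.** A mechanism is *$\gamma$-truthful in bids* if no user can gain more than $\gamma$ in expectation by misreporting his bids. It is *$\gamma$-truthful* if this remains so when he may also misreport his request.

The formal definition in [1] varies the total bid, while the analysis there also allows larger requests. A request that does not contain the true one gives utility at most zero, so we need not consider it.

The *exponential mechanism* with score $Q$ selects $\rho$ with probability $e^{\eta Q(\rho)}/Z$, where $Z=\sum_{\sigma\in\Pi^m} e^{\eta Q(\sigma)}$.

**Lemma 1.** *(a) The selected vector satisfies $E[Q]\ge\max Q-\frac{2\Delta}{\epsilon}\ln N$.*

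*Moreover, if $Q$ is replaced by a score $Q'$ with $|Q'-Q|\le\Delta$ everywhere, then:*

*(b) each probability changes by a factor of at most $e^\epsilon$;*

*(c) the mean of any function $u:\Pi^m\to[0,\Delta]$ changes by at most $\epsilon\Delta/4$.*

*Proof.* (a) By Jensen's inequality,

$$
e^{-\eta E[Q]}\ \le\ E[e^{-\eta Q}]\ =\ N/Z\ \le\ Ne^{-\eta\max Q}.
$$

(b) The numerator and $Z$ each change by a factor of at most $e^{\eta\Delta}=e^{\epsilon/2}$.

(c) Under the score $Q+t(Q'-Q)$, the derivative of $E[u]$ in $t$ is $\eta\operatorname{Cov}(u,Q'-Q)$. By Cauchy–Schwarz, its absolute value is at most $\eta\cdot\frac\Delta2\cdot\Delta=\epsilon\Delta/4$. ∎

To establish (1), it always suffices to show

$$
E[REV]\ \ge\ \alpha\,OPT-\frac{6\Delta}{\epsilon}\ln N. \tag{2}
$$

Indeed, if $\eta\,OPT\ge1$, the logarithm in (1) exceeds $\ln N$. Otherwise the right side of (1) is negative.

## 4 Differentially Private Combinatorial Cloud Auction (DPCA)

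### 4.1 Design Rationales

DPCA loses revenue in two ways: it randomizes the price, and it allocates greedily. Lemma 1(a) accounts for the first loss. To account for the second, we separate the VM types that nearly sell out from the others.

### 4.2 Detailed Design

A string $r$, drawn before the auction, fixes an order of the users for each price vector.

**(1) Price Vector Selection.** For each $\rho$, scan the candidates in order and accept each one whose request still fits. Let $R(\rho)$ be the sum of $\rho\cdot k_j$ over the accepted users. Draw $\rho$ by the exponential mechanism with score $R$.

**(2) Winner Computation.** The users accepted at the selected $\rho$ win and pay $\rho\cdot k_j$.

In [1], $OPT$ is defined as the maximum of $R(\rho)$ over all $\rho$ and $r$. This agrees with our definition, because every scan returns a feasible set and an optimal set can be placed first.

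### 4.3 Analysis

Fix any $r$.

**Theorem 1.** *If $m=1$, DPCA is $\epsilon$-differentially private and $\epsilon\Delta/4$-truthful.*

*Proof.* If the candidates request at most $K_1$ instances in total, all of these are sold. Otherwise the number sold lies in $(K_1-q,K_1]$. Changing one report changes the total request by at most $q$. So either both totals are sold in full, or both numbers sold lie in $(K_1-q,K_1]$. Thus $R$ changes by at most $qv=\Delta$, and Lemma 1(b) gives privacy.

At a fixed $\rho$, a user's report does not affect the capacity left at his turn. If he wins with positive utility by lying, he therefore also wins truthfully, at no higher price. Apply Lemma 1(c) to his truthful utility. ∎

Now let $m$ be arbitrary, and fix $\rho^*$ with $F(\rho^*)=OPT$. Let $W$ be the set accepted by the scan at $\rho^*$, and let $L=\sum_{j\in W}k_j$. Call type $i$ *exhausted* if $L_i\ge K_{min}-q+1$, and let $S$ be the set of exhausted types. Let $\beta$ be the largest number in $[0,1]$ such that every rejected candidate $j$ satisfies

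$$
\sum_{i\in S}\rho_i^*k_j^i\ \ge\ \beta\,\rho^*\cdot k_j .
$$

**Theorem 2.** *On every instance, DPCA satisfies $E[REV]\ge\alpha\beta\,OPT-\frac{2\Delta}{\epsilon}\ln N$.*

*Proof.* Each candidate $j$ is either rejected or in $W$, so

$$
\beta\,\rho^*\cdot k_j\ \le\ \sum_{i\in S}\rho_i^*k_j^i+\mathbf 1[j\in W]\sum_{i\notin S}\rho_i^*k_j^i .
$$

Sum over a feasible set attaining $OPT$. Since $K_{max}\le L_i/\alpha$ for $i\in S$, and $\alpha\le1$, we get

$$
\beta\,OPT\ \le\ \sum_{i\in S}\rho_i^*K_{max}+\sum_{i\notin S}\rho_i^*L_i\ \le\ R(\rho^*)/\alpha .
$$

Now apply Lemma 1(a) to $R$. ∎

The proof of [1, Lemma 3] asserts that all types are exhausted. Whenever that is so, $\beta=1$, and Theorem 2 gives (2) and hence (1).

In general, each rejected candidate requests at least one exhausted type. Hence (1) also holds whenever each user requests a single type, and in particular for $m=1$. For $m\ge2$ we always have $\beta\ge v_{min}/(v_{min}+(m-1)qv)$. Section 6.1 shows that $\beta$ cannot be omitted.

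## 5 Improvement of DPCA

Both variants draw $\rho$ by the exponential mechanism with score $F$ in place of $R$. They differ in how they choose winners and payments.

### 5.1 DPCA-O

#### 5.1.1 Design Details

In DPCA-O (O for optimal), the winners form a set attaining $F(\rho)$, with ties broken by a fixed order on sets of users. Each winner pays $\rho\cdot k_j$. In effect, this is DPCA with the best scanning order in place of a random one.

#### 5.1.2 Analysis

**Theorem 3.** *DPCA-O is $\epsilon$-differentially private and $\epsilon\Delta/4$-truthful in bids, and it satisfies $E[REV]\ge OPT-\frac{2\Delta}{\epsilon}\ln N$.*

*Proof.* Suppose one user changes his report. Deleting him from an optimal set costs at most $\Delta$ and leaves a feasible set of candidates for the other profile. So $F$ changes by at most $\Delta$, and Lemma 1(b) gives privacy.

At a fixed $\rho$, a false bid affects the outcome only by changing whether its bidder is a candidate. Leaving the candidate set gives him utility zero, and entering it falsely gives him at most zero. His truthful utility lies in $[0,\Delta]$, so Lemma 1(c) gives truthfulness in bids.

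Since $REV=F(\rho)$, Lemma 1(a) gives the revenue bound. ∎

The cost is running time. Evaluating $F(\rho)$ is a knapsack problem, which dynamic programming solves in $O(nm\prod_i(K_i+1))$ operations for $n$ users.

### 5.2 DPCA-C

#### 5.2.1 Design Details

DPCA-C (C for congestion) also resists inflated requests. It treats $\rho$ as a vector of reserve prices. Put

$$
s=\frac{3\epsilon v}{4q},\qquad c=K_{min}-\frac{mv}{s}=K_{min}-\frac{4mq}{3\epsilon}.
$$

Give each candidate a variable $x_j\in[0,1]$, write $L=\sum_jx_jk_j$, and maximize

$$
\sum_j b_jx_j-\frac s2\sum_i(L_i-c)_+^2 .
$$

Choose a maximizer with at most $m$ fractional coordinates. One exists, because fixing the optimal $L$ leaves a linear program over a box with $m$ equality constraints.

Define congestion prices $\lambda_i=s(L_i-c)_+$. The derivative of the objective in $x_j$ is $b_j-\lambda\cdot k_j$, so

$$
x_j>0\ \Rightarrow\ b_j\ge\lambda\cdot k_j,\qquad\quad x_j<1\ \Rightarrow\ b_j\le\lambda\cdot k_j. \tag{3}
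$$

Put $\pi_j=\max(\rho\cdot k_j,\lambda\cdot k_j)$. The users with $x_j=1$ win and pay $\pi_j$, which is at most $b_j$.

The winners form a feasible set. To see this, suppose $L\ne0$ and let $L_i$ be its largest coordinate. By (3),

$$
\lambda_iL_i\le\lambda\cdot L\le\sum_jb_jx_j\le v\sum_lL_l\le mvL_i .
$$

Thus $\lambda_i\le mv$, which gives $L_i\le c+mv/s=K_{min}$.

#### 5.2.2 Analysis

**Theorem 4.** *DPCA-C is $\epsilon$-differentially private and $\epsilon\Delta$-truthful. If $\epsilon\le1$ and $|\Pi|\ge2$, it satisfies (1).*

*Proof.* Privacy follows from Theorem 3, since $\rho$ has the same distribution.

*Truthfulness.* Fix $\rho$ and the reports of all users but $j$. Let $x^0,L^0,\lambda^0$ come from the program without $j$. Let $x,L,\lambda$ come from any report that makes $j$ a candidate with request $k$, and put $\delta=\lambda-\lambda^0$.

By (3), $(x_t-x_t^0)\,\delta\cdot k_t\le0$ for every other candidate $t$. Also, $z\mapsto s(z-c)_+$ is nondecreasing and $s$-Lipschitz. In the Euclidean norm, these facts give

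$$
\|\delta\|^2\ \le\ s\,\delta\cdot(L-L^0)\ \le\ s\,x_j\,\delta\cdot k .
$$

Hence $\|\delta\|\le s\|k\|$, and

$$
0\ \le\ \delta\cdot k\ \le\ smq^2\ =\ 3\epsilon\Delta/4. \tag{4}
$$

For the true request $k_j$, define

$$
u(\rho)=\big(V_j-\max(\rho\cdot k_j,\lambda^0\cdot k_j)\big)_+\in[0,\Delta].
$$

This does not depend on the report of $j$. By the lower bound in (4), any report with $k\ge k_j$ gives him utility at most $u(\rho)$. A truthful candidate gets $(V_j-\pi_j)_+$ by (3), and this is at least $u(\rho)-3\epsilon\Delta/4$ by (4). A truthful non-candidate gets $0=u(\rho)$. By Lemma 1(c), lying changes $E[u]$ by at most $\epsilon\Delta/4$. His total gain is therefore at most $\epsilon\Delta$.

*Revenue.* We claim that at every $\rho$,

$$
REV\ \ge\ \frac{c}{K_{max}}F(\rho)-m\Delta. \tag{5}
$$

This is trivial if $c\le0$. Otherwise set $y_j=c/K_{max}$ on a set attaining $F(\rho)$, and $y_j=0$ elsewhere. Then $\sum_jy_jk_j^i\le c$ for each $i$.

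We always have $\pi_j\ge\lambda\cdot k_j$. Equality holds when $x_j<y_j$, since then $\rho\cdot k_j\le b_j\le\lambda\cdot k_j$. Therefore

$$
\sum_j(x_j-y_j)\pi_j\ \ge\ \sum_j(x_j-y_j)\,\lambda\cdot k_j\ \ge\ \sum_i\lambda_i(L_i-c)\ \ge\ 0 .
$$

It follows that $\sum_jx_j\pi_j\ge\sum_jy_j\,\rho\cdot k_j=cF(\rho)/K_{max}$. Dropping the fractional users costs at most $m\Delta$, which proves (5).

Finally, $F\le mvK_{max}$, so (5) and Lemma 1(a) give

$$
E[REV]\ \ge\ \frac{K_{min}}{K_{max}}OPT-\frac{2\Delta}{\epsilon}\ln N-\frac{4m\Delta}{3\epsilon}-m\Delta .
$$

Since $\epsilon\le1$ and $\ln N\ge m\ln2$, the last two losses total at most $\frac{7m\Delta}{3\epsilon}\le\frac{4\Delta}{\epsilon}\ln N$. This proves (2). ∎

**Corollary 1.** *For every choice of parameters, DPCA-C or DPCA-O is $\epsilon$-differentially private, is $\epsilon\Delta$-truthful, and satisfies (1) on all instances.*

*Proof.* Use DPCA-C if $\epsilon\le1$ and $|\Pi|\ge2$. Otherwise use DPCA-O, for which truthfulness is then automatic: no report gives utility above $\Delta$, and if $|\Pi|=1$, no report gives positive utility. ∎

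Payments in DPCA-C depend on $\lambda$, for which we make no privacy claim. A winner may therefore learn more from his own payment than he would under DPCA-O.

## 6 Performance on Hard Instances

### 6.1 Revenue of DPCA

Take any $m\ge2$, $\Pi$ and $\epsilon$. Let $q=1$ and $K_{min}=K_{max}=K$, so that $\alpha=1$. There are $K$ users requesting $(1,0,\dots,0)$ and $K$ users requesting $(1,\dots,1)$, all bidding $v$ per instance. Then $OPT=mKv$, and (1) claims $E[REV]\ge OPT-O(\log K)$ as $K\to\infty$.

At every price, exactly the first $K$ users in the order win. If the small requests come first, then $REV\le OPT/m$, so (1) fails for large $K$. For example, with $m=2$, $\Pi=\{1,2\}$, $\epsilon=1$ and $K=1000$, the claimed bound exceeds 3800, while the revenue never exceeds 2000. For these orders $\beta=1/m$, so the factor $\alpha\beta$ in Theorem 2 is attained.

Averaging over uniformly random orders does not restore (1). The number $X_\rho$ of large requests among the first $K$ has mean $K/2$ and variance at most $K/4$. Hence $E[\max_\rho X_\rho]\le K/2+N\sqrt K/2$. Since $R(\rho)\le v(K+(m-1)X_\rho)$, we obtain $E[REV]\le\big(\frac{m+1}{2m}+o(1)\big)OPT$.

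### 6.2 Privacy of DPCA

Take $m=2$, $\Pi=\{1,2\}$, $q\ge9$ and capacities $(K,qK)$ with $K\ge q$. Then $\Delta=4q$. The first user in every order requests $(q,0)$. Another $K$ users request $(1,q)$ and bid 2 per instance. When the first user is a candidate, he displaces $q$ others, which lowers $R(\rho)$ by $q^2\rho_2$.

Let $p$ and $p'$ be the price distributions when he bids 2 and 1 per instance, respectively. Lowering his bid raises $R(2,2)$ by $2q^2$ and leaves $R(1,2)$ unchanged. Thus

$$
\frac{p'(2,2)}{p(2,2)}\cdot\frac{p(1,2)}{p'(1,2)}=e^{2\eta q^2}=e^{\epsilon q/4}>e^{2\epsilon},
$$

which contradicts $\epsilon$-differential privacy.

Secret, uniformly random orders do not help. The scores are as above unless this user is among the last $q$ in one of the four orders, an event of probability $O(1/K)$. On that event each score moves by at most $2q^2$. So averaging changes each probability by a factor $1+O(1/K)$, and the violation persists for large $K$.

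The proof of truthfulness in [1] rests on the privacy theorem, so it also fails for general $m$.

### 6.3 Limits of the Payment Rule

The last result explains why DPCA-C needs congestion prices.

**Theorem 5.** *Let $m=2$, $q=1$, $\Pi=\{1,2,3\}$, $\epsilon<1/6$ and $K_{min}=K_{max}=K$, with $K$ even and sufficiently large. Suppose a mechanism selects $\rho\in\Pi^2$, serves a feasible set of candidates, and charges each winner $\rho\cdot k_j$. Then it cannot both be $\epsilon\Delta$-truthful and satisfy (1) on all instances.*

*Proof.* Take $3K/2$ users and a subset $T$ of size $K$ or $K+1$. Members of $T$ request $(1,1)$ with total value 2. The others request $(1,0)$ with value 3. Then $OPT=2K$.

Let $X\le K$ be the number of winners in $T$. At $\rho=(1,1)$ the revenue is at most $K+X$. At any other price, $X=0$ and the revenue is at most $3K/2$. In both cases $REV\le2K-(K-X)/2$. So (1) forces $E[K-X]=O(\log K)$, uniformly in $T$.

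Choose $T$ of size $K$ and $j\notin T$ uniformly at random. At most $K-X$ users outside $T$ win, so the expected truthful utility of $j$ is $o(1)$.

If $j$ instead reports as a member of $T$ would, the profile becomes that of $T\cup\{j\}$. Conditioned on this set, $j$ is a uniform member of it. He therefore wins with probability $1-o(1)$, and then has utility $3-2=1$. For some $T$ and $j$, his gain is thus at least $1-o(1)>6\epsilon=\epsilon\Delta$. ∎

## 7 Conclusion

The revenue analysis of DPCA needs only Jensen's inequality and a sum over VM types. The resulting bound contains a factor $\beta$ that is missing from [1] and cannot be removed. Scoring prices by the optimal packing restores privacy and the full revenue bound, and congestion prices add approximate truthfulness against inflated requests. We leave open whether the same constants can be achieved when the congestion prices must also be private.
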